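# A short proof of the optimal mechanism for allocation with costly inspection under ambiguity and stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal allocates a good without money and can inspect an agent's report at cost $K$. Types are discrete, independent and identically distributed, and the principal maximizes her worst-case payoff over a set of possible distributions. Bayrak, Güler and Pınar proved that if one distribution in the set is first-order stochastically dominated by all the others, then the cut-off mechanism designed for it is optimal. We give a short, self-contained proof. It consists of one weighted sum of incentive constraints and two applications of stochastic dominance, and it uses neither Border's theorem nor submodular optimization. We also revisit their algorithm for two arbitrary distributions. Its stated approximation ratio is $1-1/\mu$, where $\mu$ is the smaller mean. We prove the ratio $1-K/\mu$, which implies theirs when $K\le 1$, and show that theirs can fail when $K=3$.

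**Keywords:** costly inspection; ambiguity; stochastic dominance; favoured-agent mechanism; weak duality

## 1. Introduction

This note gives an elementary proof of the main theorem of Bayrak, Güler and Pınar [1, Theorem 1]. To picture the problem, think of a foundation with one grant and several applicants. Every applicant wants the grant and knows how much good he could do with it. The foundation cannot charge for the grant, but it can pay to audit a claim. It is also unsure how strong applicants tend to be, so it judges a procedure by its performance under the least favourable of several priors. The theorem says that if one prior is stochastically smallest, the foundation should act as if that prior were the true one.

The proof in [1], which is the only one we know, has two stages. The first solves the single-prior problem along the lines of Vohra [9], through Border's theorem, a partition of the types and the greedy algorithm. The second shows that the smallest prior is the worst case. This is not immediate, because the principal's realized payoff is not monotone in the types: a higher report by a loser can trigger an inspection of the winner. In [1] the expected payoff is therefore expanded in powers of the distribution function, and two such expansions are compared in three cases, the last of which needs an auxiliary bound on the inspection cost.

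We replace the first stage by a weighted sum of incentive constraints. For the second, we view the mechanism as a lottery over favoured agents and lower the favoured agent's distribution *first*. The payoff is monotone in his type. Once his type has been averaged under the smallest prior, the payoff becomes monotone in all the other types as well. No interim allocation probability has to be computed.

Several ingredients are borrowed. Favoured-agent mechanisms, the threshold equation (4) and the device of conditioning on the best rival report are due to Ben-Porath, Dekel and Lipman [3]. Lipman [8] and Erlanson and Kleiner [5] gave simpler proofs of the optimality of threshold mechanisms for a single prior. Closest to our first stage is the duality theorem of Hu and Li [6]. Our Proposition 1 is its easy direction for one good, with the score function that they identify for that case, and we prove it directly. A similar amortization of inspection costs appears in the treatment of Pandora's problem by Kleinberg, Waggoner and Weyl [7]. These results concern a known prior. What we add is the comparison across priors, which meets the upper bound directly and so makes a separate solution of the single-prior problem unnecessary. For ambiguity sets defined by supports and means, see [2,4].

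Section 2 sets up the model and proves the upper bound. Section 3.1 completes the proof of the theorem. Section 3.2, which that proof does not need, treats the approximation result [1, Theorem 2].

## 2. Model

There are $n$ agents with types in $T=\{1,\dots,m\}$, and an inspection costs $K\ge0$. A *prior* is a probability mass function $f$ on $T$ with all $f_i>0$, and $F$ is its distribution function. We write $\mathrm E_f$ for expectation when the coordinates of the profile $t=(t_1,\dots,t_n)$ are independent with law $f$.

A *mechanism* specifies the probability $a_j(t)$ that agent $j$ receives the good and the probability $s_j(t)$ that he receives it without inspection. These satisfy

$$0\le s_j(t)\le a_j(t),\qquad \sum_{j=1}^n a_j(t)\le 1. \tag{1}$$

An agent caught lying gets nothing, so incentive compatibility under $f$ means

$$\mathrm E_f\, s_j(i',t_{-j})\le \mathrm E_f\, a_j(i,t_{-j})\qquad\text{for all } j \text{ and all } i,i'\in T. \tag{2}$$

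The principal's expected payoff is

$$W_f(a,s)=\mathrm E_f\sum_{j=1}^n\big[(t_j-K)\,a_j(t)+K s_j(t)\big]. \tag{3}$$

This is the model of [1], where mechanisms are required to be symmetric and the objective is the per-agent payoff $W_f/n$. Our optimal mechanism is symmetric, but we allow its competitors to be asymmetric.

### 2.1 Structure of the cut-off mechanism and an upper bound

The function $D_f(z)=\sum_i f_i\,(z-i)^+$ vanishes at $1$ and is continuous, strictly increasing and unbounded on $[1,\infty)$. Hence there is a unique $\nu_f\ge1$ with

$$\sum_{i\in T} f_i\,(\nu_f-i)^+=K, \tag{4}$$

and clearly $\nu_f\ge K$. Call a positive integer $c$ a *cut-off for $f$* if every type $i<c$ satisfies $i\le\nu_f$ and every type $i\ge c$ satisfies $i\ge\nu_f$. For example, $\lceil\nu_f\rceil$ is one. The optimal cut-off $t_f^*$ of [1] is defined by the change of sign of

$$Q(i)=i-\frac{\sum_{k\le i}kf_k+K}{F(i)}=\frac{D_f(i)-K}{F(i)},$$

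so it is a cut-off for $f$ in our sense. This covers both ways of resolving a tie $Q(i)=0$, and also the case where $Q$ is never positive, for which we take $c=m+1$.

Let $M_j=\max_{k\ne j}t_k$, with $M_j=0$ if $n=1$, and let $N(t)$ be the number of agents with the highest report. The *mechanism with cut-off $c$* is

$$a_j^c(t)=\begin{cases}1/N(t)&\text{if } t_j=\max_k t_k\ge c,\\ 1/n&\text{if }\max_k t_k<c,\\ 0&\text{otherwise,}\end{cases}\qquad s_j^c(t)=\begin{cases}1/n&\text{if }M_j<c,\\0&\text{otherwise.}\end{cases} \tag{5}$$

It can be run as follows.

> **Favoured-agent procedure.** Draw a favoured agent $j$ uniformly at random. If $M_j<c$, give him the good without inspection. Otherwise give it to a uniformly chosen agent with the highest report, and inspect that agent.

Indeed, if no report reaches $c$, each agent wins with probability $1/n$. If some report reaches $c$, a uniformly chosen highest reporter wins whoever is favoured, because $M_j<c$ then forces $j$ to be the only highest reporter. Finally, $j$ wins uninspected exactly when he is favoured and $M_j<c$.

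In particular (1) holds. Since $s_j^c$ does not depend on $t_j$ and is at most $a_j^c$, condition (2) holds under every prior.

**Proposition 1.** *If a mechanism satisfies (1) and is incentive compatible under a prior $g$, then*

$$W_g(a,s)\le V_g:=\mathrm E_g\max\{\nu_g,t_1,\dots,t_n\}-K .$$

*Proof.* Averaging (2) over $i'$ gives $\mathrm E_g s_j(t)\le \mathrm E_g a_j(i,t_{-j})$ for every $i$. Multiply by $g_i(\nu_g-i)^+$ and sum over $i$. By (4),

$$K\,\mathrm E_g s_j(t)\le \mathrm E_g\big[(\nu_g-t_j)^+a_j(t)\big].$$

Substituting in (3), we obtain

$$W_g(a,s)\le \mathrm E_g\sum_{j=1}^n\big(\max\{\nu_g,t_j\}-K\big)\,a_j(t)\le V_g .$$

The last step holds because the coefficients $\max\{\nu_g,t_j\}-K$ are non-negative and $\sum_j a_j(t)\le1$. ∎

## 3. Optimal mechanism under ambiguity

The principal now faces a set $\mathcal P$ of priors. She maximizes $\inf_{f\in\mathcal P}W_f(a,s)$ over the mechanisms that satisfy (1) and satisfy (2) for every $f\in\mathcal P$. Let $W^*$ be the optimal value.

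We say that $f$ *dominates* $g$ if $F\le G$ on $T$. In that case every non-decreasing function $\phi$ has at least as large a mean under $f$ as under $g$, since

$$\sum_i f_i\,\phi(i)=\phi(m)-\sum_{i<m}F(i)\,[\phi(i+1)-\phi(i)].$$

### 3.1 The solution under stochastic dominance

**Theorem 1** ([1, Theorem 1]). *Suppose that $g\in\mathcal P$ is dominated by every $f\in\mathcal P$, and let $c$ be a cut-off for $g$. Then the mechanism (5) is optimal, and $W^*=V_g$.*

*Proof.* The mechanism is feasible, and $W^*\le V_g$ by Proposition 1. It remains to show that $W_f(a^c,s^c)\ge V_g$ for each $f\in\mathcal P$.

Run the favoured-agent procedure under $f$. Condition on the favoured agent $j$ and on $M=M_j$, so that $t_j$ still has law $f$. Let $X$ have law $g$ and be independent of everything else. Equation (4) says that $\mathrm E X=\mathrm E\max\{\nu_g,X\}-K$.

If $M<c$, then $M\le\nu_g$, and by dominance the conditional payoff is

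$$\mathrm E\,t_j\ \ge\ \mathrm E X\ =\ \mathrm E\max\{\nu_g,X,M\}-K .$$

If $M\ge c$, then $M\ge\nu_g$, and by dominance the conditional payoff is

$$\mathrm E\max\{t_j,M\}-K\ \ge\ \mathrm E\max\{X,M\}-K\ =\ \mathrm E\max\{\nu_g,X,M\}-K .$$

Now average over $j$ and $M$. The variable $\max\{X,M\}$ has distribution function $GF^{n-1}\le G^n$, so it dominates the maximum of $n$ independent draws from $g$. Therefore

$$W_f(a^c,s^c)\ \ge\ \mathrm E\max\{\nu_g,X,M\}-K\ \ge\ V_g. \qquad ∎$$

The proof of Proposition 1 uses $s$ only through the interim probabilities in (2). The mechanism is thus also optimal for the relaxed program *OPTa* of [1], in which those probabilities are free variables.

### 3.2 Two distributions without dominance

Let $\mathcal P=\{g,h\}$, labelled so that $\nu_g\le\nu_h$, and let $\mu$ be the smaller of the two means. Solving (4) for $\nu_f$ shows that it is the number denoted $\nu_f^*$ in [1]. Algorithm 1 of that paper then reads as follows, starting from $z=\nu_h$.

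1. Set $c=\lceil z\rceil$. Let $f\in\mathcal P$ be the prior under which the mechanism with cut-off $c$ has the smaller payoff, with ties broken in a fixed way.
2. If $z>\nu_f$, replace $z$ by $\max\{z-1,\nu_f\}$ and go to step 1.
3. If $z=\nu_f$, return the mechanism with cut-off $c$ (*first exit*).
4. If $z<\nu_f$, return the mixture of the mechanisms with cut-offs $c$ and $c+1$ that has equal payoffs under $g$ and $h$ (*second exit*).

Theorem 2 of [1] asserts that the output is optimal at the first exit and has value at least $(1-1/\mu)W^*$ at the second. We prove the first assertion and a corrected form of the second.

**Theorem 2.** *Let $\mathcal P=\{g,h\}$. At the first exit the output is optimal. At the second exit its worst-case payoff is at least $W^*-K\ge(1-K/\mu)W^*$. In particular, the ratio $1-1/\mu$ is valid when $K\le1$.*

*Proof.* At the first exit, $c$ is a cut-off for the worse prior $f$. By Theorem 1 applied to $\{f\}$, the worst-case payoff is $V_f$, and $V_f\ge W^*$ by Proposition 1.

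Throughout the algorithm $\nu_g\le z\le\nu_h$. At the second exit, therefore, $h$ is the worse prior, while $g$ was the worse prior in the preceding round. The cut-off must have changed between these rounds, so it was $c+1\le\lceil\nu_h\rceil$. The change of worse prior also shows that the equalizing mixture exists.

Compare the favoured-agent procedure with cut-off $\lceil\nu_h\rceil$, which earns $V_h$ under $h$, to the procedure with any smaller cut-off. Where they differ, the payoff $t_j$ is replaced by $\max\{t_j,M_j\}-K$, a loss of at most $K$. The mixture thus earns at least $V_h-K\ge W^*-K$ under $h$, and it earns the same under $g$. Finally, $W^*\ge\mu$ because a lottery without inspection is feasible. ∎

The ratio stated in [1] does not hold for all $K$.

*Example 1.* Take $n=2$, $m=46$ and $K=3$. Ignoring full support for a moment, let $g$ be uniform on $\{1,28,46\}$ and let $h$ be the point mass at $33$. Then $\mu=25$, $\nu_g=10$ and $\nu_h=36$.

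For $B\subseteq T$, run the favoured-agent procedure with the test $M_j<c$ replaced by $M_j\notin B$. This mechanism is symmetric. It is also feasible, since $s_j$ still does not depend on $t_j$. Its payoff under $f$ is

$$\sum_{i\in T} i f_i+\sum_{i\in B}f_i\,\big(D_f(i)-K\big).$$

From $D_g(28)=9$, $D_g(46)=21$ and $D_h(33)=0$ we obtain the following values.

| $B$ | $W_g$ | $W_h$ |
|---|---|---|
| $\{c,\dots,46\}$ with $34\le c\le37$ | 31 | 33 |
| $\{33,\dots,46\}$ | 31 | 30 |
| $\{28,46\}$ | 33 | 33 |

Now give both priors full support by mixing in the uniform distribution on $T$ with weight $\varepsilon>0$. As $\varepsilon\to0$, the table entries, $\mu$, $\nu_g$ and $\nu_h$ converge to the values above. For small $\varepsilon$, the algorithm starts at cut-off $36$ or $37$, descends to $33$ and takes the second exit, with a value tending to $31$. The last row gives $W^*\ge33-o(1)$, so $(1-1/\mu)W^*\ge31.68-o(1)$. Hence the stated guarantee fails for small $\varepsilon$.

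The argument in [1] assumes that moving the cut-off by one step changes the per-agent payoff by at most $1/n$, that is, changes $W_f$ by at most $1$. In the table the change under $h$ is $3$.

## 4. Concluding remarks

Both halves of the proof of Theorem 1 rest on equation (4). It supplies the weights for the incentive constraints in the upper bound, and it makes the two branches of the favoured-agent procedure yield the same monotone expression in the lower bound. The argument covers any number of priors and asymmetric competing mechanisms, and it gives the optimal value explicitly. Without a dominated prior, Example 1 shows that an inspection set that is not an interval can outperform the output of the cut-off algorithm. We have not characterized the optimal mechanism in that case.
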